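# Personalized Alignment in High Dimensions: Exact Optimal Regret and a Sharp User-Diversity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized reward model must learn a large shared representation from users who each give only a few comparisons, and an online learner chooses those comparisons itself. We determine the optimal Bayes regret of this problem, including its constant, when the embeddings are Gaussian and the number of users is proportional to their dimension. The optimum over **all adaptive learners** is the value of a dimension-free control problem. The proof rests on a variational law that every learner obeys, which extends the replica formula of high-dimensional statistics to adaptively collected data. For symmetric populations we obtain an explicit diversity index $\mathfrak D$. From an arbitrarily weak warm start, personalization beats every non-personalized method when there are more than $1/\mathfrak D$ users per dimension. With fewer, no exploration strategy has a non-vanishing advantage.

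## 1 Introduction

A common way to serve users who disagree is to combine a shared reward representation with a small linear head for each user (Bose et al., 2025; Shenfeld et al., 2025). The reported gains are inconsistent, and non-personalized baselines are sometimes as good (Rezk et al., 2025). One would like to know how much personalization can gain from a given population and a given amount of feedback.

Kang (2026a) poses this question and proposes user diversity as the deciding condition. That analysis fixes the users and the model class and lets the horizon grow, so the cost of learning is absorbed into a constant. Moreover, its diversity condition is equivalent to a loss gap which, by a lemma in its appendix, already follows from its standing compactness and margin assumptions. The condition therefore cannot separate success from failure in that regime.

We study a regime in which both occur. Each user answers a fixed number of questions, and the number of users is comparable to the number of shared parameters. We prove three results.

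1. The optimal online regret is given by an exact formula, and a bounded number of refits suffices to approach it (Theorem 4.4).
2. The information held by any learner, whether greedy, optimistic or otherwise, evolves according to one variational law (Theorem 4.5).
3. For symmetric populations, a diversity index gives the sharp threshold at which personalization starts to help (Theorem 4.6).

Exact formulas of this type are known for independently sampled data (Barbier et al., 2019; Aubin et al., 2018). For learners that choose their own data, we know only of non-rigorous calculations for special cases (Seung et al., 1992; Cui et al., 2020) and of bounds with unmatched constants. To our knowledge, Theorem 4.4 is the first exact solution over all policies for a bandit problem with nonlinear feedback in the proportional regime.

Sections 2 and 3 give the model and the decision framework. Sections 4 and 5 treat online and offline alignment. Appendix A discusses related work, and Appendices B–D contain the proofs.

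## 2 Setup

### 2.1 Interaction model (contexts, users, policies)

**Users and contexts.** Users $s=1,\dots,T$ arrive in order, where $T=\lfloor\alpha d\rfloor$. Each has one session of $m$ prompts, and the reference model supplies $N$ candidate responses per prompt. The $L=mN$ candidate embeddings are the rows of a matrix $X_s\in\mathbb R^{L\times d}$, revealed at the start of the session. All entries are independent $\mathcal N(0,1/d)$.

**Policies.** For each prompt in turn, the learner recommends one candidate, displays a slate of $K$ candidates with $2\le K\le N$, and observes the user's choice. Its decisions may be randomized and may depend on everything it has seen. We let $d\to\infty$ with all other parameters fixed.

### 2.2 Preference model and feedback

**Representation structure.** The shared representation is $x\mapsto W^\top x$, where $W\in\mathbb R^{d\times J}$ has independent standard normal entries. User $s$ has an independent head $\lambda_s$, drawn from a compactly supported law $\nu$ on $\mathbb R^J$. The reward is
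$$r_s(x)=\langle\lambda_s,W^\top x\rangle .$$
From a slate, the user picks $x$ with probability proportional to $e^{r_s(x)}$. The learner knows the model but observes neither $W$ nor the heads.

**Warm start.** For a positive semidefinite $J\times J$ matrix $R$, a *hint of strength $R$* is the observation $WR^{1/2}+\Xi$, where $\Xi$ is independent standard Gaussian noise. The strengths of independent hints add. The learner starts with a hint of strength $\rho I$, where $\rho\ge0$. This models a pretrained estimate of the representation.

## 3 Decision framework

### 3.1 Temperature-zero regret

Following Kang (2026a,b), we charge each prompt the reward of its best candidate minus the reward of the recommended one. Let $\mathrm{Reg}^\star_d(\alpha,\rho)$ be the infimum, over all learners, of the expected total charge.

### 3.2 Structural regularity conditions

A *protocol* is a decision tree for one session. It specifies each recommendation and slate as a function of the user's earlier answers. Any learner can be described as choosing a protocol $a_s\in\mathcal A$ after seeing $X_s$.

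Write $Z_s=X_sW$. After averaging over the head, the answers $y_s\in\mathcal Y$ have a law $P_{a_s}(\cdot\mid Z_s)$, and the session has expected regret $c_{a_s}(Z_s)$. Since heads are bounded, the following conditions hold.

- **(C1) Smooth finite feedback.** The sets $\mathcal A$ and $\mathcal Y$ are finite. Each $P_a(y\mid\cdot)$ is positive and $C^2$, and both $\nabla\log P_a$ and $\nabla^2P_a$ are bounded.
- **(C2) Regular cost.** Each $c_a$ is nonnegative and continuous, with at most linear growth.

Theorems 4.4 and 4.5 and Corollary 5.1 use only these conditions. They therefore also cover regret charged on the displayed slates, logistic and dueling contextual bandits, and active learning from fresh pools of fixed size.

Restricting $\mathcal A$ to protocols whose recommendations ignore the current user's answers gives the non-personalized problem. For any population, the value of personalization is thus the difference of two instances of our formula.

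### 3.3 Overlaps and single-session rules

For symmetric matrices, write $A\cdot B=\operatorname{tr}(AB)$ and let $\preceq$ be the semidefinite order. Let $[A,B]$ be the order interval and $\|\cdot\|$ the Frobenius norm. The symbol $\mathsf G(B)$ denotes an $L\times J$ matrix with independent $\mathcal N(0,B)$ rows, drawn afresh at each occurrence.

The *overlap* of a posterior mean $\widehat W$ is $\widehat W^\top\widehat W/d$. It measures how much of the representation is known, from $0$ (nothing) to $I$ (everything).

**Definition 3.1 (Rule).** A *rule at level* $p\in[0,I]$ is a Markov kernel $u$ from $\mathbb R^{L\times J}$ to $\mathcal A$. For $q\in[p,I]$, generate
$$M=\mathsf G(p),\quad a\sim u(\cdot\mid M),\quad M^q=M+\mathsf G(q-p),\quad Z=M^q+\mathsf G(I-q),\quad y\sim P_a(\cdot\mid Z),$$
and set
$$C_u=\mathbb E\,c_a(Z),\qquad \Psi_u(q)=-H(y\mid a,M^q).$$

Here $M$ is the learner's prediction of the latent features when it acts, and $C_u$ is its regret. The function $\Psi_u(q)$ measures how well the same answers can be explained later, once the overlap has grown to $q$.

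A rule can be *lifted* to any level $p'\in[p,I]$ by taking the conditional law of $a$ given $M^{p'}$. Lifting preserves $C_u$, and it preserves $\Psi_u$ on $[p',I]$. Both quantities are linear under mixtures of rules at a common level. A fixed protocol is a rule at level $0$.

The information needed to reach overlap $q\prec I$ is measured by
$$\kappa_\rho(q)=\mathrm{KL}\Big(\mathcal N(0,I-q)\,\Big\|\,\mathcal N\big(0,\tfrac{1}{1+\rho}I\big)\Big).$$
Explicitly,
$$\kappa_0(q)=-\tfrac12\operatorname{tr}q-\tfrac12\log\det(I-q)\ge\tfrac14\|q\|^2,\qquad \kappa_\rho(q)=\kappa_0(q)-\tfrac\rho2\operatorname{tr}q+\tfrac J2\big(\rho-\log(1+\rho)\big).\tag{1}$$

## 4 Online alignment

### 4.1 Staged learning

**Definition 4.1 (Feasible plan).** A *plan* consists of finitely many durations $\tau_1,\dots,\tau_n>0$ with sum $\alpha$, levels $0=p_0\preceq p_1\preceq\dots\preceq p_n\prec I$, and rules $u_j$ at level $p_j$. It is *feasible at $\rho$* if, for each $j$, every maximizer of
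$$\sum_{i<j}\tau_i\Psi_{u_i}(q)-\kappa_\rho(q)\qquad\text{over }p_{j-1}\preceq q\prec I\tag{2}$$
satisfies $q\succ p_j$. For $\rho>0$, define
$$\mathcal V(\alpha,\rho)=\inf\Big\{\sum_j\tau_jC_{u_j}:\ \text{the plan is feasible at }\rho\Big\}.$$

Feasibility says that each stage uses less knowledge than the earlier stages have produced. The dimension $d$ does not appear in the definition.

### 4.2 User diversity condition

**Definition 4.2 (Diversity index).** For a fixed protocol $a$, let $\mathcal I_a(q)=\Psi_a(q)-\Psi_a(0)$. This is the mutual information between $y$ and $M^q$. Define
$$\mathfrak D=\max_{a\in\mathcal A}\ \sup_{0\preceq q\prec I,\ q\ne0}\ \frac{\mathcal I_a(q)}{\kappa_0(q)} .$$

Call the population *symmetric* if $\lambda$ and $-\lambda$ have the same law. The average reward is then zero, so any gain must come from personalization.

**Lemma 4.3 (The index is nontrivial).** If $\nu\neq\delta_0$ is symmetric and $m\ge2$, then $0<\mathfrak D<\infty$. For pairwise slates,
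$$\mathfrak D\ge4m(m-1)\,\|\Gamma\|_{\rm op}^2,\qquad \Gamma=\mathbb E\big[w(\lambda)^2\lambda\lambda^\top\big],\qquad w(\lambda)=\tfrac12\,\mathbb E_{g\sim\mathcal N(0,1)}\operatorname{sech}^2\!\big(\|\lambda\|g/\sqrt2\big).$$

*Proof.* See Appendix C.4.

### 4.3 Main results

**Theorem 4.4 (Exact optimal regret).** Assume (C1)–(C2). For all $\alpha,\rho,\varepsilon>0$,
$$\mathcal V(\alpha,\rho+\varepsilon)\le\liminf_{d\to\infty}\frac{\mathrm{Reg}^\star_d(\alpha,\rho)}d\le\limsup_{d\to\infty}\frac{\mathrm{Reg}^\star_d(\alpha,\rho)}d\le\mathcal V(\alpha,\rho).$$
In particular, $\mathcal V(\alpha,\cdot)$ is nonincreasing, and for all but countably many $\rho$,
$$\lim_{d\to\infty}\mathrm{Reg}^\star_d(\alpha,\rho)/d=\mathcal V(\alpha,\rho).$$
The cost of any feasible $n$-stage plan is attained by a learner that computes only $n$ estimates of $W$.

The lower bound comes from a description of all learners. We pass to subsequential limits outcome by outcome, as made precise in Proposition C.1. In such a *limit trajectory*, $q_t$ is the overlap after $td$ users, computed with an extra hint whose strength tends to zero after $d\to\infty$. The rule $u_t$ is the limiting law of the protocol given the predicted features, lifted to level $q_t$.

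**Theorem 4.5 (Learning law for adaptive data).** Assume (C1)–(C2), and let $\rho\ge0$. In every limit trajectory of every learner, $q_t\prec I$ is nondecreasing and the normalized conditional regret is $\int_0^\alpha C_{u_t}\,dt$. For every $t\in[0,\alpha]$,
$$\int_0^t\big[\Psi_{u_s}(q)-\Psi_{u_s}(q_s)\big]\,ds\le\kappa_\rho(q)\tag{3}$$
whenever $0\preceq q\prec I$ and $q\succeq q_s$ for all $s<t$. The matrix $q_t$ is the greatest such $q$ at which equality holds. Moreover,
$$(I-q_t)^{-1}=(1+\rho)I+2\int_0^t\nabla\Psi_{u_s}(q_t)\,ds.\tag{4}$$

Equation (4) says that current precision equals initial precision plus the Fisher information of all past sessions, re-evaluated at the current overlap. It may have several solutions. Inequality (3) selects the correct one, including at discontinuous transitions.

*Proof sketch for both theorems.* We give an observer a hint of strength $R$ that the learner does not see. The learner cannot correlate its choices with what this hint adds. Consequently, the observer's log-likelihood solves a first-order equation in $(t,R)$. The observer's overlap is monotone in $R$, and this is enough to solve the equation. Discretizing time gives a feasible plan. Conversely, the solution shows that every feasible plan can be executed. See Appendices C.1–C.3.

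For a symmetric population, let $r_0=m\,\mathbb E\max_{j\le N}\langle\lambda,g_j\rangle$, where the $g_j$ are independent $\mathcal N(0,I_J)$. A recommendation that ignores the current user's answers has mean reward zero. So every non-personalized learner has regret $(\alpha r_0+o(1))d$, even if it is told $W$.

**Theorem 4.6 (Sharp user-diversity threshold).** In the model of Section 2, let $\nu\ne\delta_0$ be symmetric and let $m\ge2$.

1. If $\alpha\mathfrak D<1$, there is $C<\infty$ such that $\liminf_d\mathrm{Reg}_d^\star(\alpha,\rho)/d\ge\alpha r_0-C\sqrt\rho$ for all $\rho\in[0,1]$.
2. If $\alpha\mathfrak D>1$, there is $\gamma>0$ such that $\limsup_d\mathrm{Reg}_d^\star(\alpha,\rho)/d\le\alpha r_0-\gamma$ for all $\rho>0$.

*Proof sketch.* Below the threshold, (3) and Grönwall's inequality keep the overlap at $O(\rho)$. Above it, a two-stage plan achieves a fixed gain. See Appendix C.4.

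Full rank of the head covariance is therefore neither necessary nor sufficient. A rank-one population succeeds for large $\alpha$, and every full-rank symmetric population fails for small $\alpha$. Since $\mathfrak D$ involves only fixed protocols, adapting across users does not move the threshold.

## 5 Offline alignment

Suppose all $T$ logged sessions use one protocol $a_0$. The learner then chooses a protocol for one new user. The least cost of a rule at level $q$ is
$$C^\star(q)=\mathbb E\min_a\mathbb E\big[c_a(M+\mathsf G(I-q))\mid M\big],\qquad M=\mathsf G(q).$$

**Corollary 5.1 (Offline regret).** Assume (C1)–(C2). For all but countably many $\rho>0$, the function $\alpha\Psi_{a_0}-\kappa_\rho$ has a unique maximizer $q^\star$ over $0\preceq q\prec I$, and the optimal regret on the new user converges to $C^\star(q^\star)$.

*Proof deferred to Appendix D.*

This non-adaptive case recovers the familiar replica potential for multi-index models (Aubin et al., 2018).

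## 6 Conclusion

In the proportional regime, optimal online alignment reduces to a control problem on $J\times J$ matrices. For symmetric populations, personalization starts to help at $d/\mathfrak D$ users.

The results concern Bayes regret with known priors, Gaussian embeddings and one session per user. The optimal learner computes posterior means, and we do not claim that it runs in polynomial time. We leave open the critical case $\alpha\mathfrak D=1$ and whether the exceptional values of $\rho$ in Theorem 4.4 actually occur.

## A Related works

**Online and personalized alignment.** We take the shared-representation model and the temperature-zero criterion from Kang (2026a,b). Kim et al. (2026) analyze on-policy preference learning through coverage, and Woo et al. (2026) study reward diversity as a source of exploration. These works give rates rather than exact limits.

**Multi-task and high-dimensional bandits.** Yang et al. (2021), Hu et al. (2021) and Duong et al. (2024, 2026) bound regret under a shared linear representation, with or without task diversity. Deshpande and Montanari (2012) study linear bandits with few samples per dimension. When each user gives boundedly many answers, personalized and non-personalized regret have the same order, so comparing them requires the constant.

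**Exact asymptotics.** Reeves and Pfister (2019) and Barbier et al. (2019) prove replica formulas for linear and generalized linear models. Aubin et al. (2018) treat several indices under technical hypotheses, and Mondelli and Montanari (2019) study weak-recovery thresholds. All of these concern non-adaptive data. Seung et al. (1992) and Cui et al. (2020) analyze active learning of a perceptron with the non-rigorous replica method.

**Sources of the proof.** Treating free energy as a function of hint strength follows the Hamilton–Jacobi approach of Mourrat (2021) and Chen et al. (2022). Adding one observation at a time with a conditional central limit theorem follows Reeves and Pfister (2019), and the two-replica argument goes back to Diaconis and Freedman (1984). The covariance bound in Lemma B.3 is standard in stochastic localization (El Alaoui and Montanari, 2022). We also adapt the correlation inequality of Harris (1960) and the backward characteristics of Dafermos (1977).

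**Summary of the distinction.** Two usual tools are unavailable here. Under an adaptive policy the free energy need not concentrate, and for non-Gaussian feedback joint convexity can fail (Kireeva and Mourrat, 2024). We instead work outcome by outcome, reduce arbitrary policies to single-session rules (Lemma B.4), and solve the limiting equation by monotonicity (Proposition C.2).

## B Technical lemmas

We write $A\approx B$ if $\mathbb E\|A-B\|\to0$ as $d\to\infty$, and $A\lesssim B$ if $\mathbb E\|(A-B)_+\|\to0$. The convergence is uniform over sessions and bounded hint strengths. For symmetric $B$, we read $\mathsf G(B)$ as $\mathsf G(B_+)$. Define
$$\bar P_a(y\mid z,B)=\mathbb E\,P_a(y\mid z+\mathsf G(B)),\qquad h_a(z,B)=\sum_y\bar P_a(y\mid z,B)\log\bar P_a(y\mid z,B).$$
Then $\Psi_u(q)=\mathbb E\,h_a(M^q,I-q)$ and $|\Psi_u|\le\log|\mathcal Y|$.

**Lemma B.1 (Monotone gradient).** For a rule at level $p$, the derivatives of $\Psi_u$ along segments in $[p,I]$ are given by a continuous gradient. There is a constant $\beta$, depending only on $P$, such that
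$$0\preceq\nabla\Psi_u(q)\preceq\nabla\Psi_u(q')\preceq\beta I\qquad\text{whenever }p\preceq q\preceq q'\preceq I.$$

*Proof.* Move $q$ in a direction $D$. The covariance of $M^q-M$ moves by $D$, and the smoothing covariance moves by $-D$. Let $\nabla_l$ be the gradient in row $l$. Gaussian integration by parts gives the derivative
$$\tfrac12D\cdot\mathbb E\sum_{l,y}\Big[\nabla_l^2(\bar P\log\bar P)-(1+\log\bar P)\nabla_l^2\bar P\Big]=\tfrac12D\cdot\mathbb E\sum_{l,y}\frac{\nabla_l\bar P\,\nabla_l\bar P^\top}{\bar P}.$$
Thus $\nabla\Psi_u(q)=\frac12\mathbb E[g_q^\top g_q]$, where
$$g_q=\mathbb E[\nabla\log P_a(y\mid Z)\mid a,y,M^q].$$
Continuity and boundedness follow from (C1). For $q\preceq q'$, take $M^{q'}=M^q+\mathsf G(q'-q)$. Then $g_q=\mathbb E[g_{q'}\mid a,y,M^q]$, and conditional Jensen gives monotonicity. ∎

The function $\Psi_u$ need not be convex. The next lemma replaces convexity.

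**Lemma B.2 (Jensen's inequality for monotone families).** Let $\xi_1,\dots,\xi_n$ be independent real random variables. If $Q(\xi)\in[p,I]$ is nondecreasing in each coordinate, then $\mathbb E\Psi_u(Q)\ge\Psi_u(\mathbb EQ)$.

*Proof.* Bounded, coordinatewise nondecreasing matrix functions $A,B$ satisfy $\mathbb E[A\cdot B]\ge\mathbb EA\cdot\mathbb EB$. For one variable, this follows by averaging $(A(x)-A(x'))\cdot(B(x)-B(x'))\ge0$ over independent $x,x'$. The general case follows by conditioning and induction.

By Lemma B.1, $A_\tau=\nabla\Psi_u((1-\tau)\mathbb EQ+\tau Q)$ is coordinatewise nondecreasing. Hence
$$\mathbb E\Psi_u(Q)-\Psi_u(\mathbb EQ)=\int_0^1\mathbb E\big[A_\tau\cdot(Q-\mathbb EQ)\big]\,d\tau\ge0.\qquad∎$$

A *pin* is a hint of strength $\theta I$, where $\theta$ is observed and uniform on $[0,d^{-1/2}]$. A σ-field is *pinned* if it is generated by a pin and by variables that, jointly with $W$, are independent of $\theta$ and the pin's noise.

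In the next two lemmas, $\mathcal G$ is pinned, $\widehat W=\mathbb E[W\mid\mathcal G]$ and $Q=\widehat W^\top\widehat W/d$. Also $V=\mathbb E[W\mid\mathcal G']$ for some $\mathcal G'\supseteq\mathcal G$, which allows $V=W$. Finally, $V'$ is a conditionally independent copy of $V$ given $\mathcal G$.

**Lemma B.3 (Orthogonality).** We have
$$\widehat W^\top(V-\widehat W)/d\approx0,\qquad (V-\widehat W)^\top(V'-\widehat W)/d\approx0.$$
In particular, $Q\lesssim V^\top V/d$, $Q\lesssim I$ and $\widehat W^\top W/d\approx Q$.

*Proof.* Let $\Sigma$ be the conditional covariance of the $dJ$ entries of $W$. At a fixed pin strength, the Gaussian channel satisfies
$$\frac{d}{d\theta}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|^2$$
(Payaró and Palomar, 2009). Since $\mathbb E\operatorname{tr}\Sigma\le dJ$, averaging over $\theta$ gives $\mathbb E\|\Sigma\|^2\le Jd^{3/2}$.

The conditional covariance of $V$ is at most $\Sigma$. So each entry of the first matrix has mean absolute value at most
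$$\mathbb E\big[\|\Sigma\|^{1/2}\|\widehat W\|\big]/d=O(d^{-1/8}).$$
Each entry of the second has mean square at most $\mathbb E\|\Sigma\|^2/d^2$. The remaining claims follow by expanding $V=\widehat W+(V-\widehat W)$ and using $W^\top W/d\approx I$. ∎

**Lemma B.4 (Decoupling from an arbitrary policy).** Let $X$ be a fresh embedding matrix, let $F$ be bounded and continuous, and put $B=V^\top V/d$. Define
$$\varphi_V(X)=F(XV,B)-\mathbb E_{\mathsf G}F\big(X\widehat W+\mathsf G(B-Q),B\big).$$
Then:

- **(a)** $\mathbb E[\varphi_V(X)\mid\mathcal G,X]\approx0$.
- **(b)** $\mathbb E[A\varphi_V(X)\mid\mathcal G']\approx0$, uniformly over all $\mathcal G\vee\sigma(X)$-measurable $A$ with $|A|\le1$.

*Proof.* The quantity $k(V,V')=\mathbb E_X[\varphi_V\varphi_{V'}]$ is a bounded continuous function of the Gram matrix of $(\widehat W,V-\widehat W,V'-\widehat W)/\sqrt d$. When the off-diagonal blocks vanish, the two factors are independent and centered given $X\widehat W$, so $k=0$. The Gram matrices are tight, and Lemma B.3 therefore gives $\mathbb E|k|\to0$.

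The mean square of the expression in (a) is $\mathbb Ek$. For (b), let $\sigma_V$ be the sign of $\mathbb E_X[A\varphi_V]$. Cauchy–Schwarz gives
$$\mathbb E\big|\mathbb E_X[A\varphi_V]\big|=\mathbb E\big[A\,\mathbb E[\sigma_V\varphi_V\mid\mathcal G,X]\big]\le\big(\mathbb E[\sigma_V\sigma_{V'}k]\big)^{1/2}\le(\mathbb E|k|)^{1/2}.\qquad∎$$

By truncation, (a) also holds for continuous functions of $XV$ with linear growth.

## C Proofs for Section 4

Define
$$\psi(R)=\tfrac12\operatorname{tr}R-\tfrac12\log\det\big(I+R/(1+\rho)\big),\qquad 2\nabla\psi(R)=I-\big((1+\rho)I+R\big)^{-1}.$$
Maximizing the right side below over $q\prec I$ shows that
$$\psi(R)\ge\tfrac12R\cdot q-\kappa_\rho(q),\qquad\text{with equality at }q=2\nabla\psi(R).\tag{5}$$

### C.1 Limits of an arbitrary learner

Fix a learner for each $d$, and place all of them on one probability space. Let $\mathcal D_s$ be generated by the learner's seed, its warm start, the first $s$ sessions, and a pin that the learner does not use. Protocols may be drawn using additional fresh randomness.

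Let $\mathcal G_{s,R}$ also contain an independent hint $S_R$ of strength $R$. All these σ-fields are pinned. Denote the corresponding posterior means and overlaps by $\widehat W_{s,R}$ and $Q_{s,R}$. Let $\mu_s$ be the conditional law of $(a_{s+1},X_{s+1}\widehat W_{s,0})$ given $\mathcal D_s$.

Let $\mathcal T\subset[0,\alpha]$ and $\mathcal R\subset\{R\succeq0\}$ consist of the rational points and any finitely many prescribed points, with $\alpha\in\mathcal T$.

**Proposition C.1 (Limit identities).** Every sequence of dimensions has a subsequence with the following property. For almost every outcome, each further subsequence contains one along which:

1. $Q_{\lfloor td\rfloor,R}$ converges to a limit $Q^\circ(t,R)$ for all $(t,R)\in\mathcal T\times\mathcal R$.
2. The measures $dt\,\mu_{\lfloor td\rfloor}$ converge weakly. At almost every $t$, the limit is the law of $(a,M)$ under a rule $u_t$, and the levels $p_t$ of these rules are nondecreasing.
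3. $\frac1d\sum_{s<T}\mathbb E[c_{a_{s+1}}(Z_{s+1})\mid\mathcal D_s]\to\int_0^\alpha C_{u_t}\,dt$.

For each such limit there is a function $Q(t,R)\in[p_t,I]$, defined for $t\in[0,\alpha]$ and $R\succeq0$. It is nondecreasing in both arguments and satisfies $Q(t,R)=\lim_{\tau\downarrow0}Q(t,R+\tau I)$. The function
$$f(t,R)=\psi(R)+\int_0^t\Psi_{u_s}(Q(s,R))\,ds\tag{6}$$
is Lipschitz and satisfies, for all $H\succeq0$,
$$\tfrac12H\cdot Q(t,R)\le f(t,R+H)-f(t,R)\le\tfrac12H\cdot Q(t,R+H).\tag{7}$$
Finally, $Q^\circ(t,R)\preceq Q(t,R)$, and $Q(t,R')\preceq Q^\circ(t,R)$ whenever $R'\prec R$.

*Proof.* **Step 1: adding sessions.** Set
$$f_d(t,R)=\psi(R)+\frac1d\sum_{s<\lfloor td\rfloor}\log\mathbb P\big(y_{s+1}\mid\mathcal G_{s,R},X_{s+1},a_{s+1}\big).$$
The summands have bounded second moments because $\mathcal Y$ is finite. Replacing each by its conditional mean given $\mathcal G_{s,R}$ therefore changes $f_d$ by a martingale term of order $d^{-1/2}$ in $L^2$.

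Apply Lemma B.4(a) with $\mathcal G=\mathcal G_{s,R}$ and $V=W$. For each protocol $a$, the predictive law of the answers is
$$\approx\bar P_a\big(\cdot\mid X_{s+1}\widehat W_{s,R},\,I-Q_{s,R}\big).$$
Next apply Lemma B.4(b) with $\mathcal G=\mathcal D_s$, $V=\widehat W_{s,R}$, $F(z,B)=h_a(z,I-B)$ and $A=\mathbb P(a_{s+1}=a\mid\mathcal D_s,X_{s+1})$. Summing over $a$ gives
$$f_d(t,R)\approx\psi(R)+\frac1d\sum_{s<\lfloor td\rfloor}\int\mathbb E_{\mathsf G}\,h_a\big(z+\mathsf G(Q_{s,R}-Q_{s,0}),\,I-Q_{s,R}\big)\,\mu_s(da,dz).\tag{8}$$
Lemma B.4(a) also gives
$$\mathbb E[c_{a_{s+1}}(Z_{s+1})\mid\mathcal D_s]\approx\int\mathbb E_{\mathsf G}\,c_a\big(z+\mathsf G(I-Q_{s,0})\big)\,\mu_s(da,dz).\tag{9}$$

**Step 2: removing the hint noise.** Let $s=\lfloor td\rfloor$, and let
$$\Lambda_s(S_R)=\int\exp\Big(\langle S_R,wR^{1/2}\rangle-\tfrac12\|wR^{1/2}\|^2\Big)\,\mathbb P(W\in dw\mid\mathcal D_s).$$
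Each protocol is conditionally independent of $W$ given the observations that precede it. Bayes' rule therefore gives
$$f_d(t,R)=f_d(t,0)+\psi(R)+\tfrac1d\log\Lambda_s(S_R)-\tfrac1d\log\Lambda_0(S_R).\tag{10}$$
The gradient of (10) in the hint noise is $(\widehat W_{s,R}-\widehat W_{0,R})R^{1/2}/d$, whose mean square is $O(1/d)$. By the Gaussian Poincaré inequality,
$$f_d(t,R)\approx\bar f_d(t,R):=\mathbb E[f_d(t,R)\mid W,\mathcal D_T].$$
The function $\bar f_d$ does not depend on how hints of different strengths are coupled.

**Step 3: strengthening the hint.** Realize strength $R+H$ by adjoining the path $Y_\tau=\tau WH^{1/2}+B_\tau$, $0\le\tau\le1$, where $B$ is an independent Brownian motion. Let $\widehat W_\tau$ be the posterior mean along this path, and let $\widehat B$ be the innovation Brownian motion. By the likelihood-ratio formula of Kailath (1969), the increase in $\log\Lambda_s$ is
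$$\tfrac12\int_0^1\|\widehat W_\tau H^{1/2}\|^2\,d\tau+\int_0^1\langle\widehat W_\tau H^{1/2},d\widehat B_\tau\rangle .$$
The last term has variance $O(d)$.

At $s=0$ the posterior is Gaussian and $Q_{0,R}\approx2\nabla\psi(R)$. So the increments of the second and fourth terms on the right of (10) cancel asymptotically. Hence
$$\bar f_d(t,R+H)-\bar f_d(t,R)\approx\tfrac12\int_0^1H\cdot Q_{s,R+\tau H}\,d\tau .$$
Lemma B.3, applied to these nested hints, gives
$$\tfrac12H\cdot Q_{s,R}\lesssim\bar f_d(t,R+H)-\bar f_d(t,R)\lesssim\tfrac12H\cdot Q_{s,R+H}.\tag{11}$$
Each inequality involves only one hint, so it holds under any coupling.

If $R\prec R'$ and $0\preceq2H\preceq R'-R$, it follows that
$$\tfrac12H\cdot Q_{s,R}\lesssim\bar f_d(t,R+H)-\bar f_d(t,R)\lesssim\bar f_d(t,R')-\bar f_d(t,R'-H)\lesssim\tfrac12H\cdot Q_{s,R'}.\tag{12}$$
The middle step uses (11) and Lemma B.3 with nested hints of strengths $R+H\preceq R'-H$. Lemma B.3 also gives
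$$Q_{s,0}\lesssim Q_{s,R}\lesssim Q_{s',R}\lesssim I\qquad(s\le s').\tag{13}$$

**Step 4: passing to the limit.** Consider the errors in (8) and (11)–(13), and in $f_d\approx\bar f_d$, for parameters in $\mathcal T$ and $\mathcal R$. Include the time average of the error in (9), and the errors in (13) averaged over either time index. This is a countable family, so along a subsequence all its members tend to zero almost surely.

Fix such an outcome. A diagonal argument makes the overlaps and $\bar f_d$ converge on $\mathcal T\times\mathcal R$. The measures $dt\,\mu_{\lfloor td\rfloor}$ have bounded second moments, so we may assume that they converge as well.

By (13), $Q^\circ(\cdot,R)$ is nondecreasing. Extend it to $t\notin\mathcal T$ by right limits. The averaged form of (13), applied on finer and finer partitions, shows that $Q_{\lfloor\cdot\,d\rfloor,R}\to Q^\circ(\cdot,R)$ in $L^1(dt)$.

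The second marginal of $\mu_s$ is the law of $\mathsf G(Q_{s,0})$. So the limiting measure defines rules at levels $p_t=Q^\circ(t,0)$. Monotone functions are continuous almost everywhere, so we can pass to the limit in (8) and (9). This gives item 3, and it gives (6) and (7) on $\mathcal R$ with $Q^\circ$ in place of $Q$.

By (7), comparing two points with a nearby common upper bound, $f$ is Lipschitz in $R$. It therefore extends to the whole cone. By (12), $Q^\circ(t,R)\preceq Q^\circ(t,R')$ for $R\prec R'$. Define $Q(t,R)$ as the limit of $Q^\circ(t,R')$ as $R'\to R$ with $R'\succ R$. Identities (6) and (7) pass to this limit, and the remaining claims follow from the definition. ∎

### C.2 Solving the limit identities

Write $\Psi_s=\Psi_{u_s}$, and define
$$\mathcal F_t(q)=\int_0^t\Psi_s(q)\,ds-\kappa_\rho(q),\qquad\mathcal K_t=\{0\preceq q\prec I:\ q\succeq p_s\text{ for all }s<t\}.$$

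**Proposition C.2 (Variational formula).** Let $(u_s)$ be any measurable family of rules at nondecreasing levels $p_s$. Suppose that $Q$ and $f$ have the range, monotonicity and continuity properties in Proposition C.1 and satisfy (6)–(7). Then
$$f(t,R)=\max_{q\in\mathcal K_t}\big\{\tfrac12R\cdot q+\mathcal F_t(q)\big\}.\tag{14}$$
The greatest maximizer is $Q(t,R)$, and every maximizer dominates $Q(t,R')$ whenever $R'\prec R$. Moreover,
$$(I-Q(t,R))^{-1}=(1+\rho)I+R+2\int_0^t\nabla\Psi_s(Q(t,R))\,ds.\tag{15}$$

*Proof.* Choose a positive semidefinite basis $(H_k)$ of the symmetric matrices with $\sum_kH_k\preceq I$. Let $\xi=\sum_k\xi_kH_k$, where the $\xi_k$ are independent and have a smooth density supported inside $(0,1)$. Put
$$f_\varepsilon(t,R)=\mathbb Ef(t,R+\varepsilon\xi),\qquad Q_\varepsilon(t,R)=\mathbb EQ(t,R+\varepsilon\xi).$$
By (7), $2\nabla f_\varepsilon=Q_\varepsilon$. This gradient is jointly continuous because $f$ is Lipschitz.

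The averaged integrand of (6) is Lipschitz in $R$, uniformly in time. Therefore, for almost every $s$ and simultaneously for all $R$,
$$\partial_sf_\varepsilon(s,R)=\mathbb E\Psi_s(Q(s,R+\varepsilon\xi))\ge\Psi_s(Q_\varepsilon(s,R)).\tag{16}$$
The inequality is Lemma B.2.

**Lower bound.** Fix $q\in\mathcal K_t$. For $s\le t$, let
$$b(s)=\min_{R\succeq0}\big\{f_\varepsilon(s,R)-\tfrac12R\cdot q-\mathcal F_s(q)\big\}.$$
Since $q\prec I$ and $f_\varepsilon-\psi$ is bounded, the minimum is attained at some $R_s$. Optimality in positive semidefinite directions gives $Q_\varepsilon(s,R_s)\succeq q$.

The function $b$ is Lipschitz. At almost every $s$, its derivative equals the time derivative of the objective at $R_s$. By (16) and Lemma B.1,
$$b'(s)\ge\Psi_s(Q_\varepsilon(s,R_s))-\Psi_s(q)\ge0 .$$
Also $b(0)\ge0$, by (5) and the monotonicity of $\psi$. Letting $\varepsilon\to0$ proves "$\ge$" in (14).

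**Upper bound.** First let $R\succ0$ be a continuity point of $Q(t,\cdot)$, and put $q=Q(t,R)$. By Carathéodory's existence theorem, there is a curve satisfying
$$R_\varepsilon(s)=R+2\int_s^t\nabla\Psi_v(x_v)\,dv,\qquad x_v=Q_\varepsilon(v,R_\varepsilon(v)).$$
It is uniformly Lipschitz and stays above $R$.

Let $\Phi_s(x)=\Psi_s(x)-\nabla\Psi_s(x_s)\cdot x$. For any symmetric $D\succeq-R$, the chain rule gives
$$\frac d{ds}f_\varepsilon(s,R_\varepsilon(s)+D)=\mathbb E\,\Phi_s\big(Q(s,R_\varepsilon(s)+D+\varepsilon\xi)\big).\tag{17}$$
By Lemma B.1, $\Phi_s$ is nondecreasing on $[x_s,I]$ and nonincreasing on $[p_s,x_s]$. Furthermore,
$$Q(s,R_\varepsilon(s))\preceq x_s\preceq Q(s,R_\varepsilon(s)+\varepsilon I).$$
So for $\varepsilon I\preceq H\preceq R$ and either choice of sign, (17) shows that
$$s\longmapsto f_\varepsilon(s,R_\varepsilon(s)\pm H)-f_\varepsilon(s,R_\varepsilon(s)\pm\varepsilon I)$$
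is nondecreasing.

Take a uniform subsequential limit $R(\cdot)$ of the curves as $\varepsilon\to0$. For $H\succ0$ and $\tau\downarrow0$, we obtain
$$f(s,R(s)\pm\tau H)-f(s,R(s))\le f(t,R\pm\tau H)-f(t,R)=\pm\tfrac\tau2H\cdot q+o(\tau).$$
Let $Q^\pm=\lim_{\tau\downarrow0}Q(s,R(s)\pm\tau I)$. By (7), the left side is at least $\pm\frac\tau2H\cdot Q^\pm$. Hence $Q^+\preceq q\preceq Q^-$. Monotonicity gives $Q^-\preceq Q^+$. Thus, for every $s\le t$, the function $Q(s,\cdot)$ is continuous at $R(s)$ and has value $q$ there.

It follows that $x_s\to q$. Dominated convergence in the definition of the curve, and in (17) with $D=0$, gives
$$R(0)=R+2\int_0^t\nabla\Psi_s(q)\,ds,\qquad f(t,R)=\psi(R(0))+\int_0^t\Psi_s(q)\,ds-\tfrac12(R(0)-R)\cdot q.$$
At time zero, (7) gives $q=Q(0,R(0))=2\nabla\psi(R(0))$. This is (15). The equality case of (5) then gives $f(t,R)=\frac12R\cdot q+\mathcal F_t(q)$.

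For general $R\succeq0$, monotonicity shows that $R+\tau I$ is a continuity point for all but countably many $\tau>0$. Let $\tau\downarrow0$ through such values. Equation (15) keeps $Q$ away from the singularity of $\kappa_\rho$, so both conclusions pass to the limit.

**Ordering of maximizers.** Let $q'$ be a maximizer at $R$, and let $H\succeq0$. By (14) and (7),
$$\tfrac\tau2H\cdot q'\le f(t,R+\tau H)-f(t,R)\le\tfrac\tau2H\cdot Q(t,R+\tau H).$$
So $q'\preceq Q(t,R)$. If $R'\prec R$ and $\tau$ is small, the same two relations give
$$\tfrac\tau2H\cdot q'\ge f(t,R)-f(t,R-\tau H)\ge\tfrac\tau2H\cdot Q(t,R').\qquad∎$$

By (15) and Lemma B.1, increasing $R$ by $\delta I$ increases $(I-Q)^{-1}$ by at least $\delta I$. This inverse is bounded when $R$ is bounded. Hence
$$Q(t,R+\delta I)\succeq Q(t,R)+c_\delta I,\tag{18}$$
where $c_\delta>0$ is uniform over $t\le\alpha$ and bounded $R$.

### C.3 Proofs of the learning law and the regret formula

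**Proof of Theorem 4.5.** Take a limit from Proposition C.1. Set $q_t=Q(t,0)$ and lift $u_t$ to this level. By (6), $f(t,0)=\int_0^t\Psi_s(q_s)\,ds$. Proposition C.2 at $R=0$ now gives (3), its equality case and (4). The regret statement is item 3 of Proposition C.1. ∎

**Proof of Theorem 4.4, lower bound.** Fix a limit trajectory and put $\delta=\varepsilon/3$. Let $t\le t'\le t+\eta$ and $0\preceq H\preceq I$. By (6) and (7),
$$\tfrac\delta2H\cdot Q(t,\delta I)\ge f(t,\delta H)-f(t,0)\ge\tfrac\delta2H\cdot q_{t'}-2\eta\log|\mathcal Y|.$$
Together with (18), this gives $Q(t,2\delta I)\succ q_{t'}$ when $\eta$ is small enough.

Choose a partition $0=t_0<\dots<t_n=\alpha$ of mesh at most $\eta$. Give stage $j$ duration $t_j-t_{j-1}$ and level $q_{t_j}$. Its rule is the average of the $u_s$ over the stage, each lifted to that level. This plan has cost exactly $\int_0^\alpha C_{u_s}\,ds$.

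By (1), its objective (2) at $\rho+\varepsilon$ equals $\mathcal F_{t_{j-1}}(q)+\frac\varepsilon2\operatorname{tr}q$ up to a constant. The domain of (2) lies in $\mathcal K_{t_{j-1}}$ and contains $Q(t_{j-1},\varepsilon I)$. So every maximizer of (2) also maximizes (14) at $R=\varepsilon I$. By Proposition C.2, it dominates $Q(t_{j-1},2\delta I)\succ q_{t_j}$. The plan is therefore feasible at $\rho+\varepsilon$.

Along the subsequence of Proposition C.1, every limit point of the normalized conditional regret is thus almost surely at least $\mathcal V(\alpha,\rho+\varepsilon)$. Fatou's lemma gives the same bound in expectation. The learners and the initial sequence of dimensions were arbitrary. ∎

**Proof of Theorem 4.4, upper bound.** Fix a plan that is feasible at $\rho$, and put $t_j=\tau_1+\dots+\tau_j$. As $\rho'\to\rho$, the maximizers of (2) at $\rho'$ stay in a compact subset of the domain, and their limit points are maximizers at $\rho$. So there is $\delta>0$ such that the plan is feasible at each of
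$$\rho_j=\rho-2(n-j)\delta>0,\qquad j=0,\dots,n.$$

Using its own Gaussian noise, the learner splits the warm start into independent hints of strengths $\rho_0I,2\delta I,\dots,2\delta I$. It leaves the $j$th small hint unused until stage $j$. At that point it splits this hint into a pin and a hint of strength $\delta I$, which is possible for large $d$.

We construct inductively a matrix $V_j$, available at the start of stage $j$, such that
$$V_j^\top V_j/d=p_j,\qquad V_j^\top W/d\approx p_j.\tag{19}$$
During stage $j$, the learner draws its protocol from $u_j(\cdot\mid X_sV_j)$.

*Consequences of (19).* The pair $(a_s,X_sV_j)$ has exactly the law of $(a,M)$ in Definition 3.1. By Gaussian regression, $X_sW$ equals $X_sV_j$ plus an independent $\mathsf G(I-p_j)$, up to an error that vanishes in $L^1$. So the regret per session tends to $C_{u_j}$.

Also, for sessions in stage $j$,
$$V_j^\top\widehat W_{s,0}/d=\mathbb E[V_j^\top W/d\mid\mathcal D_s]\approx p_j.$$
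The same regression argument shows that the limit rules of Proposition C.1 during this stage are lifts of $u_j$.

*Inductive step.* Suppose (19) holds for all earlier stages. Up to time $t_{j-1}$, our procedure is a learner with warm start $\rho_{j-1}$. Apply Proposition C.1 to it, with the newly released pin as the pin and the newly released hint as $S_{\delta I}$.

By the preceding paragraph, (6) holds with the plan's own rules and levels. So Proposition C.2 identifies $Q(t_{j-1},0)$ as the greatest maximizer $q^*$ of (2) at $\rho_{j-1}$. Feasibility gives $q^*\succ p_j$.

The learner computes $\widehat W=\widehat W_{\lfloor t_{j-1}d\rfloor,\delta I}$ and its overlap $\widehat Q$. All limits of $\widehat Q$ in Proposition C.1 dominate $q^*$. Hence $\widehat Q\succeq(q^*+p_j)/2$ with probability tending to one. On this event, draw a fresh standard Gaussian $d\times J$ matrix $\Xi'$ and set
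$$U=\widehat W\widehat Q^{-1}p_j^{1/2}+\Xi'\big(I-p_j^{1/2}\widehat Q^{-1}p_j^{1/2}\big)^{1/2},\qquad V_j=U(U^\top U/d)^{-1/2}p_j^{1/2}.$$
Otherwise, choose any $V_j$ with $V_j^\top V_j/d=p_j$.

By Lemma B.3, $U^\top U/d\to I$ and $U^\top W/d\to p_j^{1/2}$ in probability. The entries of $V_j^\top W/d$ have bounded second moments, so (19) follows.

This learner has normalized regret tending to $\sum_j\tau_jC_{u_j}$. Taking the infimum over feasible plans completes the proof. ∎

### C.4 Proof of the diversity threshold

Symmetry of $\nu$ makes each $P_a(y\mid\cdot)$ an even function. Put $P_a^0=\bar P_a(\cdot\mid0,I)$ and
$$k_a(z,q)=\mathrm{KL}\big(\bar P_a(\cdot\mid z,I-q)\,\|\,P_a^0\big),$$
so that $\mathcal I_a(q)=\mathbb E\,k_a(\mathsf G(q),q)$. Evenness and the Hessian bound in (C1) give
$$\|\nabla_z\bar P_a\|\le C\|z\|,\qquad|\bar P_a-P_a^0|\le C(\|z\|^2+\|q\|).$$
Since $\bar P_a\ge ce^{-C\|z\|}$, the second bound also holds for $|\log(\bar P_a/P_a^0)|$. Bounding KL by $\chi^2$, and differentiating $k_a$, we obtain
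$$k_a\le C(\|z\|^2+\|q\|)^2,\qquad\|\nabla_zk_a\|\le C\|z\|(\|z\|^2+\|q\|).\tag{20}$$

We need one further identity. Consider a protocol with fixed slates, viewed as a rule at level $q$. For prompt $i$, let $M_i$ be the predicted feature vector of the first slate item. Let $e_i$ indicate that this item is chosen, and let $\pi_i$ be its choice probability given $(\lambda,Z)$. Gaussian integration by parts gives
$$\mathbb E[e_iM_i\mid\lambda]=v(\lambda)\,q\lambda,\qquad v(\lambda)=\mathbb E[\pi_i(1-\pi_i)\mid\lambda]>0.\tag{21}$$

**Proof of Lemma 4.3.** By (20), $\mathcal I_a(q)\le C\|q\|^2$. So (1) gives $\mathfrak D<\infty$.

For $q=I/2$, (21) gives
$$\mathbb E[e_1e_2\langle M_1,M_2\rangle]=\mathbb E\big[v(\lambda)^2\|q\lambda\|^2\big]>0.$$
The answers are therefore not independent of $M$, and $\mathfrak D>0$.

For fixed pairs, encode the answers as $y_i\in\{\pm1\}$. Take $q=\varepsilon bb^\top$, where $b$ is a top unit eigenvector of $\Gamma$. Let $\Delta_i\sim\mathcal N(0,2q)$ be the predicted feature difference for pair $i$. With all remainders measured in any fixed $L^p$,
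$$\mathbb E[y_i\mid\lambda,M]=w(\lambda)\langle\lambda,\Delta_i\rangle+O(\varepsilon^{3/2}).$$
Products of an odd number of these terms average to zero over $\lambda$. Hence
$$2^m\,\mathbb P(y\mid M)=1+\sum_{i<j}y_iy_j\,\Delta_i^\top\Gamma\Delta_j+O(\varepsilon^2).$$
The marginal law of $y$ is uniform. Expanding the divergence gives
$$\mathcal I_a(q)=m(m-1)\|\Gamma\|_{\rm op}^2\,\varepsilon^2+O(\varepsilon^3).$$
Since $\kappa_0(q)=\varepsilon^2/4+O(\varepsilon^3)$, the claim follows. ∎

**Proof of Theorem 4.6(1).** Fix a limit trajectory, times $s\le t$, and $q=q_t$. The integrand of (3) is a conditional mutual information, and it satisfies
$$\Psi_{u_s}(q)-\Psi_{u_s}(q_s)=I(y;M^q\mid a,M)\le\mathbb E\,k_a(M^q,q).$$

In $M^q=M+\mathsf G(q-q_s)$, replace $M$ by an independent copy. The resulting matrix is independent of $a$, so the expectation becomes at most $\max_a\mathcal I_a(q)\le\mathfrak D\kappa_0(q)$. By (20) and Hölder's inequality, the replacement changes the expectation by at most $C\|q\|^{3/2}\|q_s\|^{1/2}$.

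The equality case of (3), together with (1), now gives
$$\frac{1-\alpha\mathfrak D}{4}\|q_t\|^2\le\frac\rho2\operatorname{tr}q_t+C\int_0^t\|q_t\|^{3/2}\|q_s\|^{1/2}\,ds.$$
Young's inequality yields $\|q_t\|^2\le C\rho^2+C\int_0^t\|q_s\|^2\,ds$. By Grönwall's inequality, $\|q_t\|\le C\rho$ on $[0,\alpha]$.

At each prompt, the corresponding rows of $Z-M$ are independent of the head, the protocol and the earlier answers. So under a rule at level $q_t$, the recommended response has mean reward at most $\mathbb E[\|\lambda\|\|M\|]\le C\sqrt\rho$. Thus $C_{u_t}\ge r_0-C\sqrt\rho$. Item 3 of Proposition C.1 and Fatou's lemma finish the proof. ∎

**Proof of Theorem 4.6(2).** Choose $\tau<\alpha$ and a protocol $a$ such that $\tau\mathcal I_a-\kappa_0$ is positive somewhere. Apply Propositions C.1 and C.2 to the learner that always uses $a$, with $\rho=0$ and all levels equal to $0$. Then $q^*=Q(\tau,0)$ maximizes $\tau\mathcal I_a-\kappa_0$, so $\mathcal I_a(q^*)>0$.

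For any $\rho>0$, every maximizer of $\tau\Psi_a-\kappa_\rho$ dominates $Q(\tau,\rho I/2)$. By (18), this matrix is strictly above $q^*$. So the following plan is feasible at every $\rho>0$: use $a$ at level $0$ for time $\tau$, then use any rule at level $q^*$. The first stage has cost $r_0$ per unit time.

It remains to find a rule at level $q^*$ with cost below $r_0$. If $q^*\lambda=0$ almost surely, the answers would be independent of $M$, contradicting $\mathcal I_a(q^*)>0$. Hence $\lambda^\top q^*\lambda>0$ with positive probability.

Show a fixed slate at the first prompt. Let $\hat\lambda$ be the posterior mean of the head given that answer and that prompt's predicted features. By (21),
$$\mathbb E[e_1\langle\hat\lambda,M_1\rangle]=\mathbb E\big[v(\lambda)\lambda^\top q^*\lambda\big]>0.$$
Since $M_1$ lies in the range of $q^*$, we have $q^*\hat\lambda\ne0$ with positive probability.

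At the second prompt, recommend the candidate whose predicted features have the largest inner product with $\hat\lambda$. Its mean reward is $\mathbb E\|(q^*)^{1/2}\hat\lambda\|$ times the expected maximum of $N$ standard normal variables, which is positive. Fixed recommendations at the other prompts have mean reward zero.

This rule has cost below $r_0$ and does not depend on $\rho$. The upper bound of Theorem 4.4 gives the claim. ∎

## D Proofs for Section 5

**Proof of Corollary 5.1.** Apply Propositions C.1 and C.2 to the logging protocol with no warm start. By (1), each maximizer of $\alpha\Psi_{a_0}-\kappa_\rho$ lies between $\lim_{\rho'\uparrow\rho}Q(\alpha,\rho'I)$ and $Q(\alpha,\rho I)$. These coincide for all but countably many $\rho$. Fix such a $\rho>0$. By (15), $q^\star\succ0$.

The function $C^\star$ is continuous. It is nonincreasing because rules can be lifted.

Now apply the two propositions with warm start $\rho$. By (9), every learner has regret at least $\mathbb EC^\star(Q_{T,0})-o(1)$ on the new user. Every limit of $Q_{T,0}$ is at most $q^\star$. Fatou's lemma gives the lower bound $C^\star(q^\star)$.

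For the upper bound, take $p=(1-\varepsilon)q^\star\prec q^\star$. The inductive step of Appendix C.3 constructs a matrix satisfying (19) at level $p$. Applying the best rule at that level gives regret $C^\star(p)+o(1)$. Let $\varepsilon\downarrow0$. ∎
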